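# A CENTRAL LIMIT THEOREM FOR ONE RANDOM SHIFT OF A DIGITAL SEQUENCE IN FOUR OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The simplest randomized quasi-Monte Carlo method adds one uniform random vector, modulo 1, to every point of a low-discrepancy sequence. Because shifted lattices can have non-Gaussian limiting errors, the general central limit theorems (CLTs) for this method let the number of shifts grow. We show that one shift suffices for every digital $(t,s)$-sequence in a prime base, including those of Sobol' and Faure, in dimension $s\ge4$. The integrand must be continuous with integrable mixed first derivatives, and the alternating sum of its values at the cube's vertices must be nonzero. All moments of the standardized error then converge, and the Student confidence interval is asymptotically exact for any number $r\ge2$ of shifts, fixed or growing. The dimension restriction is sharp for our class of sequences, which allows a fixed digital shift: we give a counterexample for each $s\le3$.

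## 1 INTRODUCTION

Many performance measures of stochastic systems can be written as the integral $\mu$ of a function $h$ over $[0,1]^s$. *Monte Carlo* averages $h$ at independent uniform points, and a *central limit theorem* (CLT) supplies a *confidence interval* (CI). *Quasi-Monte Carlo* is often more accurate, but its deterministic points give no such error estimate.

*Randomized quasi-Monte Carlo* (RQMC) restores the estimate by randomizing $m$ low-discrepancy points $r$ independent times. Its simplest form is the *random shift* modulo 1, which Cranley and Patterson (1976) introduced for lattices and which applies to any low-discrepancy sequence (Tuffin 1997). Accuracy favors a small $r$, and then the usual CI relies on a *single* randomization having a nearly Gaussian error.

Loh (2003) proves such a CLT for nested scrambling of certain nets; see also Basu and Mukherjee (2017) and He and Zhu (2019). Linear scrambling can produce diverging kurtosis (Pan and Owen 2024), and Pan (2025) studies quantile-based CIs for it. For randomly shifted lattices, L'Ecuyer et al. (2010) find non-Gaussian limits. Motivated by this, Nakayama and Tuffin (2021, 2024) obtain CLTs and *asymptotically valid CIs* (AVCIs) under conditions requiring $r\to\infty$.

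Their framework shifts an arbitrary low-discrepancy sequence, but the example that leads them to require $r\to\infty$ is a lattice. We therefore ask whether one random shift of a *digital* sequence, such as that of Sobol', already obeys a CLT.

The answer depends on the dimension. Suppose that $h$ is smooth and has a nonzero alternating vertex sum. For $s\ge4$, the CLT holds for every digital $(t,s)$-sequence in a prime base, with or without a fixed digital shift, as $m\to\infty$ through all integers. For each $s\le3$, some sequence in this class violates it.

The closest work we know is by Levin (2020). He proves a CLT for the local discrepancy of base-2 digital nets that have undergone an additional *random digital shift*, and announces its removal for order-2 sequences. Levin (2018) treats Hammersley points. A random digital shift makes the contributions of different dual vectors uncorrelated. Without it they can reinforce one another, and our main task is to control this effect. We follow Levin (2020) in using a martingale CLT. The Walsh expansion we use goes back to Fine (1949), and combining dual-space counts with square-function inequalities is familiar from Skriganov (2006).

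Section 2 sets up the problem. Sections 3 and 4 state the CLT and AVCI, Section 5 treats $s\le3$, and Section 6 concludes. The appendix contains all proofs.

## 2 NOTATION AND FRAMEWORK

Fix $s\ge1$, and let $[s]=\{1,\dots,s\}$ and $\mu=\int_{[0,1]^s}h(u)\,du$. We write $\langle x\rangle$ for the coordinatewise fractional part, $\|\cdot\|_p$ for the $L^p$ norm, and $\Rightarrow$ for convergence in distribution.

### 2.1 Random Shifts

Given points $\Xi=(\xi_i)_{i\ge0}$ and $U$ uniform on $[0,1]^s$, the error of one shift and its variance are

$$A_m=\frac1m\sum_{i=0}^{m-1}h(\langle \xi_i+U\rangle)-\mu,\qquad \sigma_m^2=\mathbb E[A_m^2].$$

Let $\widehat\mu_{m,r}$ and $\widehat\sigma^2_{m,r}$ be the sample mean and sample variance of $r$ independent copies of $\mu+A_m$.

### 2.2 Digital Sequences

Let $b$ be prime, and let $\vec\imath$ list the base-$b$ digits of $i$, least significant first. A *digital sequence* takes the digits of $\xi_{i,j}$ to be $M_j\vec\imath+\chi_j$. Here $M_j$ is an infinite matrix over $\mathbb F_b$, and the fixed digital shift $\chi_j\in\mathbb F_b^{\mathbb N}$ is usually zero.

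It is a *digital $(t,s)$-sequence* if, whenever $k_1+\dots+k_s=K\ge1$, the $K$ vectors obtained by cutting the first $k_j$ rows of each $M_j$ to their first $K+t$ entries are linearly independent. Examples include the Sobol', Faure, and prime-base Niederreiter sequences (Dick and Pillichshammer 2010). An *affine scrambling* multiplies each $M_j$ on the left by a nonsingular lower-triangular matrix and changes $\chi_j$ (Matoušek 1998). This preserves $t$.

### 2.3 Assumptions and Preliminary Results

**Assumption 1** $\Xi$ is a fixed digital $(t,s)$-sequence in a prime base $b$.

**Assumption 2.A** The integrand $h$ is continuous on $[0,1]^s$, and its weak derivative $\partial^Jh=(\prod_{j\in J}\partial_j)h$ is integrable for every $J\subseteq[s]$.

**Assumption 2.B** The alternating vertex sum is nonzero:

$$\Delta(h)\equiv\sum_{x\in\{0,1\}^s}(-1)^{s-x_1-\dots-x_s}h(x)=\int_{[0,1]^s}\partial^{[s]}h(u)\,du\ne0 .$$

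Assumption 2.B excludes a single hyperplane of integrands. It holds, e.g., for $\exp(\sum_ja_ju_j)$ with all $a_j\neq0$. It cannot simply be dropped: for $h(u)=u_1$ and $2^N$ Sobol' points, $A_m$ is uniformly distributed.

Let $B(y)=\langle y\rangle-1/2$ and $\theta_\nu=\operatorname{dist}(m/b^{\nu+1},\mathbb Z)$, and define

$$D_m(u)=\sum_{i=0}^{m-1}\prod_{j=1}^sB(\xi_{i,j}-u_j),\qquad V_m=\sum_{\nu\ge0}\theta_\nu^2(\nu+1)^{s-1}.$$

The order of $V_m$ lies between $(\ln m)^{s-1}$ and $(\ln m)^s$, with the former attained at powers of $b$. To leading order, the error depends on $h$ only through $\Delta(h)$.

**Proposition 1** If $s\ge4$ and Assumptions 1 and 2.A hold, then as $m\to\infty$,

$$\|mA_m-\Delta(h)D_m(-U)\|_2=o(V_m^{1/2}),\qquad \|mA_m\|_p=O(V_m^{1/2})\quad\text{for each }2\le p<\infty .$$

## 3 A CENTRAL LIMIT THEOREM FOR A SINGLE SHIFT

**Theorem 1** Suppose that $s\ge4$ and Assumptions 1, 2.A, and 2.B hold. Then, as $m\to\infty$ through all integers, $\sigma_m^2=\Theta(V_m/m^2)$ and

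$$A_m/\sigma_m\Rightarrow\mathcal N(0,1).$$

Moreover, every moment of $A_m/\sigma_m$ converges to that of $\mathcal N(0,1)$.

The proof shows where the dimension enters. Each Walsh term of $D_m$ has a *gap*, which measures how much integration can lower its frequency. Terms with gap about $G$ carry a fraction $O(G^{2-s})$ of the squared coefficients, and their reinforcement inflates the variance by a factor $O(G)$. The resulting norm bounds $G^{(3-s)/2}$ are summable over $G=1,2,4,\dots$ exactly when $s\ge4$.

The same argument removes the random digital shift from Levin's (2020) CLT for our sequences, and extends it to all sample sizes and prime bases.

**Corollary 1** If $s\ge4$ and Assumption 1 holds, then the local discrepancy $\mathcal D_m(u)=\#\{i<m:\xi_i\in[0,u)\}-m\prod_ju_j$ satisfies $\mathcal D_m(U)/\|\mathcal D_m\|_2\Rightarrow\mathcal N(0,1)$ as $m\to\infty$.

## 4 ASYMPTOTICALLY VALID CONFIDENCE INTERVAL

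Suppose that a budget of $n$ evaluations is spent on $r_n$ shifts of $m_n$ points. For $\gamma\in(0,1)$ and $r_n\ge2$, let $q_{n,\gamma}$ be the $(1+\gamma)/2$ quantile of Student's distribution with $r_n-1$ degrees of freedom, and set

$$I_{n,\gamma}=\left[\widehat\mu_{m_n,r_n}\pm q_{n,\gamma}\,\widehat\sigma_{m_n,r_n}/\sqrt{r_n}\right].$$

**Theorem 2** Under the conditions of Theorem 1, let $m_n\to\infty$ and let $r_n\ge1$ be arbitrary. Then

$$\frac{\widehat\mu_{m_n,r_n}-\mu}{\sigma_{m_n}/\sqrt{r_n}}\Rightarrow\mathcal N(0,1).$$

If $r_n\ge2$, then also $P(\mu\in I_{n,\gamma})\to\gamma$.

For $(m_n,r_n)=(n^c,n^{1-c})$, the framework of Nakayama and Tuffin (2021) requires $c<1$. Theorem 2 also covers a fixed number of shifts, which corresponds to $c=1$. With $r_n=r$ fixed and $m_n=n/r$ a power of $b$, the root-mean-square error is $\Theta(n^{-1}(\ln n)^{(s-1)/2})$. Theorem 1 further verifies their moment-ratio condition (25) for every order.

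## 5 ANALYSIS WHEN $s\le3$

The integrand $h_0(u)=\prod_j(u_j-1/2)$ satisfies Assumptions 2.A and 2.B, and it has $mA_m=D_m(-U)$. For $s=1$, the first $2^N$ van der Corput points form a grid, so $A_m$ is uniformly distributed. The next result handles the other two dimensions.

**Theorem 3** Let $s\in\{2,3\}$ and $h=h_0$. Every digital $(t,s)$-sequence in base 2 has a fixed affine scrambling for which $A_m/\sigma_m$ does not converge in distribution to $\mathcal N(0,1)$, even when $m$ is restricted to powers of 2.

The construction makes order $\ln m$ terms add up on one Walsh function. For $s=2$, this component dominates the error. For $s=3$, it has the same order as the Gaussian part.

## 6 CONCLUDING REMARKS

For digital sequences with $s\ge4$ and integrands satisfying Assumptions 2.A and 2.B, asymptotic validity needs no growth in the number of shifts. We give no convergence rate. The limit emerges on the scale of $\ln m$, so it may be slow, particularly when $s$ is large or $\Delta(h)$ is small. We have not determined the limits when $\Delta(h)=0$. Also, Theorem 3 does not decide the behavior of the unscrambled Sobol' sequence for $s=2,3$.

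## A PROOFS

Throughout, $s\ge2$, Assumption 1 holds, $N=\lfloor\log_bm\rfloor\geq1$, $D=D_m$, and $V=V_m$. Constants never depend on $m$. Unless indicated otherwise, they depend only on $b,s,t,p$, and $h$.

We have $\theta_{N+1}\ge b^{-2}$ and $\theta_\nu\le b^{N-\nu}$. Thus $V\ge b^{-4}N^{s-1}$, and splitting the following sum at $\nu+1=\sqrt N$ gives

$$V'\equiv\sum_{\nu\ge0}\theta_\nu^2(\nu+1)^{s-2}\le CN^{-1/2}V.\tag{1}$$

### A.1 Walsh Expansion

Let $\mathbb V$ be the space of finitely supported sequences over $\mathbb F_b$, indexed from 1. The *degree* of a sequence is the position of its last nonzero entry, with $\deg0=0$. For $\ell\in\mathbb V^s$, the Walsh function is $w_\ell(u)=\omega^{\sum_{j,a}\ell_{j,a}u_{j,a}}$, where $\omega=\exp(2\pi\mathrm i/b)$ and $u_{j,a}$ is the $a$th digit of $u_j$. For the points $\xi_i$, we always use the generated digits. We attach the following quantities to $\ell$.

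- Its *shape* is $k(\ell)=(\deg\ell_1,\dots,\deg\ell_s)$, and $|\ell|=|k(\ell)|$ is the sum of these degrees.
- The vector $\kappa(\ell)\in\mathbb F_b^s$ lists the last nonzero entries of the $\ell_j$, with $\kappa_j=0$ if $\ell_j=0$. Replacing those entries by zero gives $\ell'$.
- Its *gaps* are $g_j(\ell)=\deg\ell_j-\deg\ell_j'$, and $g(\ell)=\max_jg_j(\ell)$.
- Its *level* $\nu(\ell)$ is the number of initial zeros of $\sum_j\ell_j^\top M_j$.
- For $\ell\ne0$, its *excess* is $e(\ell)=|\ell|+t-\nu(\ell)$.

The $(t,s)$ property says precisely that $e(\ell)\ge1$ for all $\ell\ne0$. Also, $\nu(\ell-\tilde\ell)\ge\min(\nu(\ell),\nu(\tilde\ell))$.

Put $c_\ell=b^{-|\ell|}\sum_{i<m}\overline{w_\ell(\xi_i)}$. For $\ell\ne0$, the summands cancel on every aligned block of $b^{\nu(\ell)+1}$ indices, so

$$|c_\ell|\le b^{t+1}\theta_{\nu(\ell)}\,b^{-e(\ell)}.\tag{2}$$

Let $\psi_\ell(u)=\prod_{j:\ell_j\ne0}b^{\deg\ell_j}\int_0^{u_j}w_{\ell_j}(y)\,dy$. Expanding $x\mapsto1\{x<u_j\}$ in Walsh functions gives, for nonempty $J\subseteq[s]$,

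$$F_J(u)\equiv\sum_{i<m}\prod_{j\in J}(1\{\xi_{i,j}<u_j\}-u_j)=\sum_{\ell:\ \{j:\ell_j\ne0\}=J}c_\ell\psi_\ell(u).\tag{3}$$

The partial sum over $\max_j\deg\ell_j\le K$ replaces each indicator by its average on a cell of length $b^{-K}$. It therefore converges boundedly almost everywhere, and hence in $L^p$ for $p<\infty$.

Let $\Pi_J$ subtract the mean in each variable $u_j$, $j\in J$. Since $B(x-u)=1\{x<u\}-u-(1/2-x)$ for $x\in[0,1]$ and $u\in(0,1)$,

$$D_J(u)\equiv\sum_{i<m}\prod_{j\in J}B(\xi_{i,j}-u_j)=\Pi_JF_J(u),\qquad D=D_{[s]}.\tag{4}$$

If $k_j=\deg\ell_j\ge1$, the $j$th factor of $\psi_\ell$ equals $w_{\ell_j'}(u_j)\varphi_{\kappa_j}(\langle b^{k_j-1}u_j\rangle)$, where $\varphi_\kappa(y)=b\int_0^y\omega^{\kappa\lfloor bz\rfloor}dz$. The function $\varphi_\kappa$ is affine on each interval $[a/b,(a+1)/b)$. Its Walsh series converges absolutely, because that of $y=\sum_ay_ab^{-a}$ does. Consequently,

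$$\psi_\ell=\sum_{\eta\in\mathbb V^s}\beta_{\kappa(\ell),\eta}\,w_{\ell*\eta},\qquad\sum_{\kappa,\eta}|\beta_{\kappa,\eta}|<\infty.\tag{5}$$

Here $(\ell*\eta)_j$ is $\ell_j'$ plus a copy of $\eta_j$ moved to start at position $k_j$. When $\ell_j=0$, only $\eta_j=0$ occurs.

### A.2 Counting

For $e\ge1$ and $G\in\{1,2,4,\dots\}$, let $\mathcal C(e,G)=\{\ell\ne0:e(\ell)=e,\ G\le g(\ell)<2G\}$. These classes partition the nonzero vectors. We measure distances between shapes in the $1$-norm. Part (a) below is standard, and part (b) drives the rest of the argument.

**Lemma 1**

(a) At most $b^e$ nonzero vectors of any given shape have excess at most $e$.

(b) Let $\ell\ne\tilde\ell$ have excess at most $e$. If, for some $j$, $\deg\ell_j=\deg\tilde\ell_j$ and $\deg(\ell_j-\tilde\ell_j)\le\deg\ell_j-g$, then their shapes are more than $g-e$ apart.

(c) $\sum_{\ell\in\mathcal C(e,G)}|c_\ell|^2\le Ce^{2s}b^{-e}G^{2-s}V$.

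(d) $\sum_{\ell\ne0}|c_\ell|^2=\Theta(V)$.

*Proof.* (a) The vectors of shape at most $k$, coordinatewise, and level at least $|k|+t-e$ form a subspace. Its nonzero members have $|\ell|>|k|-e$. Choose $k'\le k$ with $|k'|=\max(|k|-e,0)$. The subspace meets the space of vectors of shape at most $k'$ only in zero, so its dimension is at most $e$.

(b) Assume $\nu(\ell)\le\nu(\tilde\ell)$, and let $\rho$ be the distance between the shapes. Then $|\ell-\tilde\ell|\le|\ell|-g+\rho$, so $1\le e(\ell-\tilde\ell)\le e-g+\rho$.

(c) Members of level $\nu$ have $|\ell|=K\equiv\nu+e-t\le e(\nu+1)$, and none exist unless $G\le K$. If $G<2e$, we use the bound $(K+1)^{s-1}b^e$ on their number, from (a).

If $G\ge2e$, fix an index $j$ with $g_j\ge G$, together with $k_j$ and $\kappa_j$. There are $O(K)$ choices. By (b), the corresponding vectors have shapes more than $G/2$ apart in a simplex of dimension $s-2$ and side at most $K$. Hence there are $O((K/G)^{s-2})$ of them.

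In both cases, the count is at most $Ce^{2s}b^eG^{2-s}(\nu+1)^{s-1}$. Now apply (2).

(d) By (a) and (2), the sum is at most $CV\sum_ee^{s-1}b^{-e}$. For the lower bound, divide the cube into cells with sides $b^{-k_1},\dots,b^{-k_s}$. Each cell $R$ contains an integer number $m_R$ of the points. Parseval's identity gives

$$\sum_{\ell\ne0,\ k(\ell)\le k}b^{2|\ell|-2|k|}|c_\ell|^2=b^{-|k|}\sum_R(m_R-mb^{-|k|})^2\ge\operatorname{dist}(mb^{-|k|},\mathbb Z)^2.$$

Summing over all $k$ yields $(1-b^{-2})^{-s}\sum_{\ell\ne0}|c_\ell|^2\ge V/(s-1)!$. ∎

### A.3 Truncation

For an integer $L\ge1$, define the finite set

$$\mathcal G_L=\{\ell\ne0:\ e(\ell)\le L,\ \ g(\ell)\le L,\ \ \nu(\ell)\le2N,\ \ \min_j\deg\ell_j>L+\nu(\ell)/L\}.$$

Let $\psi_\ell^L$ keep the terms of (5) with $\max_j\deg\eta_j\le L$, and put $W_L=\sum_{\ell\in\mathcal G_L}c_\ell\psi_\ell^L$. The terms for $\ell$ and $-\ell$ are conjugate, so $W_L$ is real. Every $\ell\in\mathcal G_L$ has all $\ell_j'\ne0$, so $\Pi_{[s]}W_L=W_L$.

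Fix $(e,G)$ and take $L\ge\max(e,2G)$. A member of $\mathcal C(e,G)\setminus\mathcal G_L$ has level above $2N$ or some degree at most $L+\nu/L$. Counting shapes and using Lemma 1(a) and (2),

$$\sum_{\ell\in\mathcal C(e,G)\setminus\mathcal G_L}|c_\ell|^2\le C_e\,(V/L+LV'+1).\tag{6}$$

By (1), Lemma 1(c), and dominated convergence,

$$\lim_{L\to\infty}\limsup_{m\to\infty}\frac1V\sum_{0\ne\ell\notin\mathcal G_L}|c_\ell|^2=0\qquad\text{for }s\ge3.\tag{7}$$

**Lemma 2** Let $s\ge4$ and $2\le p<\infty$. Then $\|F_{[s]}\|_p=O(V^{1/2})$, $\|F_J\|_p=o(V^{1/2})$ for $J\ne[s]$, and

$$\lim_{L\to\infty}\limsup_{m\to\infty}V^{-1/2}\|F_{[s]}-W_L\|_p=0.$$

The same statements hold with each $F_J$ replaced by $D_J$.

*Proof.* Burkholder's (1973) inequality states that martingale differences satisfy $\|\sum_af_a\|_p\le C\|(\sum_a|f_a|^2)^{1/2}\|_p$. By Minkowski's inequality, the right side is at most $C(\sum_a\|f_a\|_p^2)^{1/2}$. Apply this to the digits of each coordinate in turn. For any finite Walsh sum $f$, whose part with frequencies of shape $k$ is $f_k$, we get

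$$\|f\|_p^2\le C\sum_k\|f_k\|_p^2.\tag{8}$$

Fix $\kappa$, $\eta$, and a finite set $\mathcal B\subseteq\mathcal C(e,G)$ on which $\kappa(\ell)=\kappa$. Let $f=\sum_{\ell\in\mathcal B}c_\ell w_{\ell*\eta}$. We claim that a given shape of $\ell*\eta$ arises from at most $Ce^sG$ shapes of $\ell$.

That shape determines $\deg\ell_j$ when $\eta_j\ne0$, and $\deg\ell_j'$ when $\eta_j=0$. Let $g<2G$ be the largest gap among the coordinates with $\eta_j=0$, or zero if there are none. The case $g<2e$ allows at most $(2e)^s$ shapes. For each $g\ge2e$ and each coordinate attaining it, the shapes lie in a cube of side $g$ and are more than $g/2$ apart, by Lemma 1(b). There are thus $O(1)$ of them, which proves the claim.

Split $f_k$ according to the shape of $\ell$. Each piece $\phi$ has at most $b^e$ terms, with distinct frequencies. Hence $\|\phi\|_\infty\le b^{e/2}\|\phi\|_2$, and so $\|\phi\|_p^2\le b^{e(1-2/p)}\|\phi\|_2^2$. The claim, Cauchy–Schwarz, (8), and Lemma 1(c) now give

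$$\|f\|_p^2\le Ce^sG\,b^{e(1-2/p)}\sum_{\ell\in\mathcal B}|c_\ell|^2\le Ce^{3s}b^{-2e/p}G^{3-s}V.\tag{9}$$

For $s\ge4$, the square root of the last bound is summable over $e$ and dyadic $G$. Summing also over $(\kappa,\eta)$ with weights $|\beta_{\kappa,\eta}|$, and using (3) and (5), shows that $\|F_J\|_p=O(V^{1/2})$.

Next restrict (3) to $\ell\notin\mathcal G_L$. By (6) and the first bound in (9), the contribution of each fixed $(e,G)$, divided by $V^{1/2}$, vanishes as $m\to\infty$ and then $L\to\infty$. The second bound in (9) justifies dominated convergence over $(e,G)$. For $J\ne[s]$, this covers all of $F_J$.

For $J=[s]$, replacing $\psi_\ell$ by $\psi_\ell^L$ on $\mathcal G_L$ costs at most $CV^{1/2}$ times a tail of $\sum|\beta_{\kappa,\eta}|$, which vanishes as $L\to\infty$. The assertions for $D_J$ follow from (4), since $\Pi_J$ is bounded on $L^p$. ∎

### A.4 Normality of the Truncated Sum

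Index the terms of $W_L$ by $\tau=(\ell,\eta)$, and write

$$V^{-1/2}W_L=\sum_\tau z_\tau w_{\lambda_\tau},\qquad z_\tau=V^{-1/2}c_\ell\beta_{\kappa(\ell),\eta},\qquad\lambda_\tau=\ell*\eta.$$

Call $|z_\tau|^2$ the *weight* of $\tau$. The total weight $\Lambda_L=\sum_\tau|z_\tau|^2$ is bounded uniformly in $m$ and $L$, by Lemma 1(d).

**Lemma 3** Let $s\ge3$ and fix $L$. As $m\to\infty$, $\|W_L\|_2^2/V-\Lambda_L\to0$, and for any bounded real sequence $x_m$,

$$\mathbb E\exp\!\big(\mathrm ix_mV^{-1/2}W_L(U)\big)-\exp(-x_m^2\Lambda_L/2)\to0.$$

The second limit also holds conditionally on the first digit of each coordinate of $U$.

*Proof.* Constants may now depend on $L$. The shapes of $\lambda_\tau$ and $\ell$ differ by at most $L$ in each coordinate, so each frequency shape belongs to $O(1)$ terms.

At level $\nu$, there are $O((\nu+1)^{s-2})$ terms with $\deg\lambda_{\tau,j}=a$, and none unless $1\le a\le\nu+2L$. Each has weight $O(\theta_\nu^2/V)$. By (1) and the definition of $V$,

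$$\sum_{\tau:\ \deg\lambda_{\tau,j}=a}|z_\tau|^2\le C\min(N^{-1/2},1/a).\tag{10}$$

*Step 1: no difference of frequencies carries much weight.* We show that, uniformly in $\delta\in\mathbb V^s$,

$$\sum_{\tau\ne\tilde\tau:\ \lambda_\tau-\lambda_{\tilde\tau}=\delta}|z_\tau z_{\tilde\tau}|\le CN^{-1/4}.\tag{11}$$

Each term belongs to $O(1)$ of these pairs. By Cauchy–Schwarz, it suffices to find a set of terms of total weight $O(N^{-1/2})$ that meets every pair.

Suppose that the two frequencies have different shapes, or that $\ell=\tilde\ell$. Then, for some $j$, one of the frequencies has $j$th degree within $2L$ of $\deg\delta_j$. By (10), such terms have total weight $O(N^{-1/2})$.

In any remaining pair, $d=\ell-\tilde\ell$ is nonzero and $k(\tilde\ell)=k(\ell)+O(1)$. Thus $k(d)\le k(\ell)+O(1)$ and $\nu(d)\ge|\ell|-O(1)$. Because $e(d)\ge1$, it follows that $k(d)=k(\ell)+O(1)$ and $e(d)=O(1)$.

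Fix the level $\nu$ of $\ell$. The sequence $d_1-\delta_1$ is supported within $3L$ positions of $\deg\ell_1\le\nu+L$, so $d_1$ has $O(\nu+1)$ possible values. For each value, Lemma 1(b) with $g=\deg d_1$ shows that the possible vectors $d$ have shapes at least $\nu/L-O(1)$ apart. These shapes lie in a cube of side $\nu+O(1)$, so there are $O(1)$ such $d$. (For bounded $\nu$, this is immediate.)

Each $d$ determines $k(\ell)$ up to $O(1)$, and so allows $O(1)$ terms $\tau$. Their total weight over all levels is at most $CV^{-1}\sum_\nu\theta_\nu^2(\nu+1)\le CV'/V$, since $s\ge3$. This proves (11). Taking $\delta=0$ gives the lemma's first assertion.

*Step 2: a martingale.* Let $\mathcal F_a$ be generated by the first $a$ digits of $U_1$ and by $U_2,\dots,U_s$. Let $Y_a$ be the sum of $z_\tau w_{\lambda_\tau}(U)$ over terms with $\deg\lambda_{\tau,1}=a$, and let $\rho_a$ be their total weight. The $Y_a$ are the real martingale differences of $V^{-1/2}W_L(U)$. By (8), $\|Y_a\|_4^2\le C\rho_a$. Hence (10) gives

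$$\mathbb E\max_aY_a^4\le C\sum_a\rho_a^2\to0.\tag{12}$$

*Step 3: its quadratic variation.* Fix $\varepsilon\in(0,1/2)$, and put $a^-=\lfloor(1-\varepsilon)a\rfloor$ and $R_a=\mathbb E[Y_a^2\mid\mathcal F_{a^-}]$. The variables $Y_a^2-R_a$ and $Y_{\tilde a}^2-R_{\tilde a}$ are orthogonal when $\tilde a\le a^-$. Using both bounds in (10),

$$\Big\|\sum_a(Y_a^2-R_a)\Big\|_2^2\le C\sum_a\rho_a\sum_{a^-<\tilde a\le a}\rho_{\tilde a}\le C(\varepsilon+N^{-1/2}).\tag{13}$$

Write $\tau\sim\tilde\tau$ if $\lambda_{\tau,1}$ and $\lambda_{\tilde\tau,1}$ have the same degree $a$ and agree beyond position $a^-$. Then

$$\sum_aR_a-\Lambda_L=\sum_{\tau\sim\tilde\tau,\ \tau\ne\tilde\tau}z_\tau\overline{z_{\tilde\tau}}\,w_{\lambda_\tau-\lambda_{\tilde\tau}}(U).\tag{14}$$

Each equivalence class has at most $C_\varepsilon$ members. To see this, split it into $O(1)$ parts by fixing $\eta$, $\kappa_1(\ell)$, and $\deg\ell_1$. Within a part, $\ell_1-\tilde\ell_1=\lambda_{\tau,1}-\lambda_{\tilde\tau,1}$, so Lemma 1(b) separates the shapes by more than $\varepsilon a-2L$. The definition of $\mathcal G_L$ confines these shapes to a cube of side $O(a)$. This bounds their number when $\varepsilon a\ge4L$. Otherwise $a<4L/\varepsilon$, and the bound is immediate.

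The absolute values of the coefficients in (14) therefore sum to at most $C_\varepsilon$. By Parseval's identity and (11), the squared $L^2$ norm of (14) is at most $C_\varepsilon N^{-1/4}$. Combine this with (13), and let $m\to\infty$ and then $\varepsilon\to0$, to get

$$\Big\|\sum_aY_a^2-\Lambda_L\Big\|_2\to0.\tag{15}$$

*Step 4: conclusion.* By McLeish (1974, Theorem 2.3), the row sums of a martingale difference array converge to $\mathcal N(0,\Lambda)$ if $\max_a|Y_a|\to0$ in $L^2$ and $\sum_aY_a^2$ converges in probability to a constant $\Lambda>0$. By (12) and (15), this applies along any subsequence on which $x_m$ converges and $\Lambda_L\to\Lambda>0$. If instead $\Lambda_L\to0$, the sum tends to zero in $L^2$. The second assertion follows.

Finally, the first digits of $U$ are $\mathcal F_1$-measurable and take finitely many values. Conditioning on them preserves (12), (15), and the martingale property of $(Y_a)_{a\ge2}$, while $Y_1\to0$ in $L^2$. The same argument thus applies. ∎

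### A.5 Proofs of Proposition 1, Theorems 1 and 2, and Corollary 1

*Proof of Proposition 1.* For smooth $f$ and $y\in[0,1)$, integration by parts gives

$$f(y)=\int_0^1f(z)\,dz+\int_0^1f'(z)[B(y)-B(y-z)]\,dz.$$

Apply this in every coordinate and sum over the shifted points. With $u=\langle-U\rangle$, and with $z_I$ denoting $z$ with its coordinates outside $I$ set to zero,

$$mA_m=\sum_{\emptyset\ne J\subseteq[s]}\ \sum_{I\subseteq J}(-1)^{|I|}\int_{[0,1]^s}\partial^Jh(z)\,D_J(u+z_I)\,dz.\tag{16}$$

This extends to Assumption 2.A because smooth functions are dense for the norm $\sum_J\|\partial^Jh\|_1$.

As $D_J$ is periodic, each integral has $L^p$ norm at most $\|\partial^Jh\|_1\|D_J\|_p$. Lemma 2 therefore gives the moment bound and shows that terms with $J\ne[s]$ are $o(V^{1/2})$. The term with $J=[s]$ and $I=\emptyset$ equals $\Delta(h)D(u)$.

It remains to show that $\int f(z)D(u+z_I)\,dz$ has $L^2$ norm $o(V^{1/2})$ for $f\in L^1$ and $I\ne\emptyset$. By the preceding bound, we may assume that $f$ is a trigonometric polynomial. Choose $j\in I$, and let $E_K$ average over the $b$-adic intervals of length $b^{-K}$ in coordinate $j$. For fixed $K$, Lemma 2 and (10) give $\|E_KD\|_2=o(V^{1/2})$.

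The function $D-E_KD$ has mean zero on each such interval, on which any translate of $f$ oscillates by at most $C_fb^{-K}$. Its contribution thus has norm at most $C_fb^{-K}\|D\|_2$. Let $m\to\infty$ and then $K\to\infty$. ∎

*Proof of Theorem 1.* We have $\Lambda_L=V^{-1}\sum_{\ell\in\mathcal G_L}|c_\ell|^2\|\psi_\ell^L\|_2^2$. The last factor depends only on $L$ and $\kappa(\ell)$, and it increases to a positive limit. By Lemma 1(d) and (7), $\liminf_m\Lambda_L$ is bounded away from zero for large $L$. Lemmas 2 and 3 then give $\|D\|_2^2=\Theta(V)$.

Letting $m\to\infty$ and then $L\to\infty$ in those lemmas also gives, for bounded $x_m$,

$$\mathbb E\exp\!\big(\mathrm ix_mV^{-1/2}D(U)\big)-\exp\!\big(-x_m^2\|D\|_2^2/(2V)\big)\to0.$$

Taking $x_m=xV^{1/2}/\|D\|_2$ shows that $D(U)/\|D\|_2\Rightarrow\mathcal N(0,1)$. Since $\Delta(h)\ne0$, Proposition 1 transfers the variance order and the CLT to $A_m$. It also bounds every moment of $|A_m|/\sigma_m$, so all moments converge. ∎

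*Proof of Corollary 1.* We have $\mathcal D_m(u)=\sum_{J\ne\emptyset}F_J(u)\prod_{j\notin J}u_j$. Lemma 2 gives $\|\mathcal D_m-D\|_2=o(V^{1/2})$, so the CLT for $D$ applies. ∎

*Proof of Theorem 2.* Passing to subsequences, we may assume that $r_n$ is constant or tends to infinity. In the first case, the standardized errors converge jointly to independent standard normals, which gives both claims.

In the second case, $\mathbb E[A_m^4]/\sigma_m^4$ is bounded by Theorem 1. Lyapounov's theorem gives the CLT, and Chebyshev's inequality gives $\widehat\sigma_{m_n,r_n}/\sigma_{m_n}\Rightarrow1$, as in Nakayama and Tuffin (2021, Theorems 1 and 2). The Student quantile converges to the normal quantile, so the coverage tends to $\gamma$. ∎

### A.6 Proof of Theorem 3

*Step 1: marked vectors.* Let $\zeta=(1,-1)$ if $s=2$, and $\zeta=(1,1,-2)$ if $s=3$. Its entries sum to zero, but no nonempty proper subset of them does. Let $N_q=100^qN_0$, with $N_0$ large.

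At stage $q$, write $N=N_q$ and choose a shape $k^0$ with $|k^0|=N+1$ and entries within 1 of $(N+1)/s$. For each $1\le i\le N/(20(t+1))$, consider the target shape $k^0+i(t+1)\zeta$. Solving $N$ homogeneous equations in $N+1$ unknowns gives a nonzero vector of level at least $N$ and shape at most the target. Choose one and call it *marked*.

A marked vector has $|\ell|\ge N+1-t$, so each of its degrees is at most $t$ below the target. In each coordinate, the degrees at stage $q$ are therefore distinct and lie in $[N_q/5,N_q]$. They are also distinct across stages.

*Step 2: the scrambling.* Let $\iota_a\in\mathbb V$ be the $a$th unit sequence. Since the marked degrees are distinct, there is a degree-preserving linear bijection $T_j$ of $\mathbb V$ sending the $j$th component $\ell_j$ of every marked vector to $\iota_{\deg\ell_j}+\iota_1$. Define new matrices by $x^\top\widetilde M_j=(T_j^{-1}x)^\top M_j$. This is a nonsingular lower-triangular scrambling. We may thus assume that every marked vector has $\ell'=\lambda^0\equiv(\iota_1,\dots,\iota_1)$.

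Choose the digits of $\chi$ independently and uniformly, with one exception for each marked $\ell$: digit $\deg\ell_1$ of $\chi_1$ is set so that $w_\ell(\chi)=1$. If $H$ is the span of all marked vectors, then $\mathbb E_\chi w_d(\chi)=1\{d\in H\}$.

Take $m=2^N$ with $N=N_q$. Then $c_\ell=2^{N-|\ell|}w_\ell(\chi)$ if $\nu(\ell)\ge N$, and $c_\ell=0$ otherwise. Let $\mathcal M$ be the set of marked vectors of stage $q$. For each $\eta\ne0$, their frequencies $\ell*\eta$ are distinct. For $\eta=0$, all equal $\lambda^0$, and the coefficient in (5) is $2^{-s}$. Hence

$$\Big\|\sum_{\ell\in\mathcal M}c_\ell\psi_\ell-y_qw_{\lambda^0}\Big\|_2=O(\sqrt N),\qquad y_q=2^{-s}\sum_{\ell\in\mathcal M}2^{N-|\ell|}=\Theta(N).\tag{17}$$

*Step 3: the other vectors reinforce little on average.* Let $\mathcal B$ be a finite set of vectors outside $\mathcal M$, each with level at least $N$ and all components nonzero. We claim that, uniformly in $\mathcal B$ and $\eta$,

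$$\mathbb E_\chi\Big\|\sum_{\ell\in\mathcal B}c_\ell w_{\ell*\eta}\Big\|_2^2\le\sum_{\ell\in\mathcal B}|c_\ell|^2+O(N).\tag{18}$$

A pair $\ell\ne\tilde\ell$ contributes only if $\ell'=\tilde\ell'$ and $\ell+\tilde\ell\in H$. Then $\ell+\tilde\ell$ has at most two nonzero entries per coordinate, so it is a sum of one or two marked vectors. Thus $\{\deg\ell_j,\deg\tilde\ell_j\}=\{k_j,\bar k_j\}$ for every $j$, where $k$ is a marked shape, $\bar k$ is another marked shape or $(1,\dots,1)$, and $|k|\ge|\bar k|$. The pair contributes at most $2^{2N-|k|-|\bar k|}$.

Suppose that $k$ belongs to a later stage $q'$. There are $O(N_{q'}^2)$ choices of $(k,\bar k)$, each allowing at most $2^{s+|\bar k|}$ pairs. These contribute $O(\sum_{q'>q}N_{q'}^22^{2N-N_{q'}})=O(1)$ in total.

Otherwise $|k|\le N+1$. Since $|\ell|$ and $|\tilde\ell|$ exceed $N-t$, both $k$ and $\bar k$ belong to stage $q$, say with indices $i$ and $\bar\imath$. Moreover, $|\ell|=N+O(1)$. By Lemma 1(a), each $(k,\bar k)$ contributes $O(1)$. Those with $|i-\bar\imath|$ below any fixed constant therefore contribute $O(N)$.

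When $|i-\bar\imath|$ exceeds a suitable constant, the subset property of $\zeta$ and $|\ell|=N+O(1)$ force $k(\ell)\in\{k,\bar k\}$. Adding the marked vector of that shape to $\ell$ gives $\ell'+\lambda^0$. This vector has level at least $N$, while $|\ell'+\lambda^0|\le\sum_j\min(k_j,\bar k_j)\le N-t$. It must be zero, so $\ell\in\mathcal M$, which was excluded. This proves (18).

*Step 4: conclusion.* For $s=2$, set $W_L=0$ and note that $\sum_{\ell\ne0}|c_\ell|^2=O(N)$ by Lemma 1(d). For $s=3$, keep $W_L$ as before. Here $V=\Theta(N^2)$, (7) applies, and $\mathcal M\cap\mathcal G_L=\emptyset$ for large $q$. In either case, (3)–(5), (17), and (18) give

$$\lim_{L\to\infty}\limsup_{q\to\infty}N_q^{-2}\,\mathbb E_\chi\|D-y_qw_{\lambda^0}-W_L\|_2^2=0.$$

By Fatou's lemma, applied twice, we can fix $\chi$ such that

$$\liminf_{L\to\infty}\liminf_{q\to\infty}N_q^{-1}\|D-y_qw_{\lambda^0}-W_L\|_2=0.\tag{19}$$

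Put $x_q=\pi/(2y_q)=\Theta(1/N_q)$. The variable $w_{\lambda^0}(U)$ is a fair sign determined by the first digits of $U$. For each fixed $L$, the characteristic function of $y_qw_{\lambda^0}(U)+W_L(U)$ at $x_q$ therefore tends to zero, because $\cos(x_qy_q)=0$. For $s=3$, this uses the conditional part of Lemma 3. That lemma also bounds $\limsup_q\|W_L\|_2/N_q$ uniformly in $L$.

By (19), there is a subsequence along which $\mathbb E\exp(\mathrm ix_qD(U))\to0$ while $x_q\|D\|_2$ stays bounded. If $D(U)/\|D\|_2$ converged to $\mathcal N(0,1)$, these expectations would equal $\exp(-x_q^2\|D\|_2^2/2)+o(1)$, which is bounded away from zero. Since $mA_m$ has the distribution of $D(U)$, the CLT fails. ∎
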